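# Local PageRank Estimation Between Undirected and Directed Graphs: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimating one node's PageRank score costs $\Theta(\sqrt m)$ on undirected graphs and $\Theta(n^{1/2}m^{1/4})$ on directed graphs. We ask how much asymmetry the first bound tolerates, and what replaces it when it fails. Suppose that every node's in-degree is at most $\gamma$ times its out-degree, and let $\beta$ be the probability that the PageRank walk continues at each step. For every fixed rational $\gamma$, we determine the complexity up to a constant factor. It is $\Theta(\sqrt m)$ if $\beta\gamma<1$, and it gains a factor $\sqrt{\log(2n^2/m)}$ at $\beta\gamma=1$. Beyond this threshold it grows with the exponent $\ln(\beta\gamma)/\ln(\beta\gamma^3)$. We also give tight bounds for polynomially large $\gamma$. Finally, on graphs of constant maximum in-degree $\Delta>1/\beta$, we prove that the complexity is $\Theta\big((n\log n)^{\ln(\beta\Delta)/\ln(\beta\Delta^2)}\big)$. This closes the polylogarithmic gap left by Thorup, Wang, Wei and Yang (SODA '26).

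## 1 Introduction

PageRank [3] scores a node by the probability that a random walk from a uniformly random source ends there. The walk stops with probability $\alpha$ at each step and continues with probability $\beta=1-\alpha$. *Local PageRank estimation* asks for the score of one target $t$, within a constant relative error, without reading the whole graph.

The cost depends on whether edges have directions. On undirected graphs with $n$ nodes and $m$ edges it is $\Theta(\sqrt m)$, which Wang's BackMC [12] attains by sampling walks from $t$. On directed graphs it is $\Theta(n^{1/2}m^{1/4})$ [14].

This paper studies the graphs in between. Call a directed graph **$\gamma$-balanced** if
$$d_{\rm in}(v)\le\gamma\, d_{\rm out}(v)\qquad\text{for every node }v.$$
Undirected graphs are $1$-balanced, and every directed graph is $n$-balanced.

**Theoretical Motivations.** BackMC reweights a walk *from* $t$ into a walk *to* $t$, and the degrees of the intermediate nodes cancel. On a $\gamma$-balanced graph, each step leaves a factor of up to $\gamma$, which competes with the discount $\beta$. The analysis therefore stops at $\beta\gamma=1$. We show that every algorithm meets the same barrier, and we determine the cost of crossing it.

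**Relevance to Applications.** If each node links back to at least a $1/\gamma$ fraction of the nodes linking to it, then the graph is $\gamma$-balanced. For $\alpha=0.2$, any fixed fraction above $80\%$ thus preserves the undirected bound.

### 1.1 Our Contributions

Put $x=n/\sqrt m$ and $\ell=\log_2(2x)$.

- **Constant imbalance.** For every fixed rational $\gamma\ge1$, the complexity is $\Theta(T)$, where
$$T=\begin{cases}\sqrt m,&\beta\gamma<1,\\[2pt] \sqrt{m\ell},&\beta\gamma=1,\\[2pt] \sqrt m\,(x\ell)^{\theta},\quad \theta=\dfrac{\ln(\beta\gamma)}{\ln(\beta\gamma^3)},&\beta\gamma>1.\end{cases}\tag{1}$$
For example, with $\alpha=0.2$ and $m=\Theta(n)$, the exponent of $n$ is $1/2$ up to $\gamma=5/4$ and about $0.627$ at $\gamma=2$. As $\gamma$ grows, it tends to $2/3$, below the directed exponent $3/4$.

- **Growing imbalance.** For $n^{\Omega(1)}\le\gamma\le n$, the complexity is $\Theta(R)$, where
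$$R=\min\big\{(nm+\gamma n^2)^{1/3},\ n^{1/2}m^{1/4}\big\}.\tag{2}$$
The full directed bound is thus reached only at $\gamma\asymp m^{3/4}/n^{1/2}$. For any $\gamma\to\infty$, the bound $R$ is tight up to a factor $n^{o(1)}$.

- **Bounded in-degree.** If all in-degrees are at most a fixed integer $\Delta>1/\beta$, the complexity is
$$\Theta\big((n\log n)^{\eta}\big),\qquad \eta=\frac{\ln(\beta\Delta)}{\ln(\beta\Delta^2)}.\tag{3}$$
The best previous bounds were $\tilde O(n^\eta)$ and $\Omega(n^\eta)$ [11].

## 2 Preliminaries

The graph $G=(V,E)$ is directed. It may have loops but has no parallel edges, and every out-degree is positive. Hence $n\le m\le n^2$. We write $u\to v$ for an edge and $P$ for the transition matrix, so $P(u,v)=1/d_{\rm out}(u)$ when $u\to v$.

### 2.1 PageRank

It is convenient to rescale the PageRank score $\pi(v)$. Define
$$\phi_j(v)=\beta^j\sum_uP^j(u,v),\qquad \phi(v)=\sum_{j\ge0}\phi_j(v)=\frac{n\pi(v)}{\alpha},\qquad \Phi=\phi(t).$$
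Then $\phi_0(v)=1$ and $1\le\Phi\le n/\alpha$. We also put
$$a_K=\sum_{j=0}^{K-1}(\beta\gamma)^j.$$

### 2.2 Personalized PageRank

Let $g(u,v)=\sum_{j\ge0}\beta^jP^j(u,v)$, which is the Personalized PageRank score divided by $\alpha$. Abbreviate $g(u)=g(u,t)$. We have $\sum_ug(u,v)=\phi(v)$, $1\le g(v,v)\le1/\alpha$, and
$$g(u,v)=\mathbf 1[u=v]+\beta\sum_{w\to v}\frac{g(u,w)}{d_{\rm out}(w)}.\tag{4}$$

**Lemma 1.** *In a $\gamma$-balanced graph:*

1. $d_{\rm in}(t)^2/m\le\sum_{u\to t}1/d_{\rm out}(u)\le\Phi/\beta$.
2. $d_{\rm in}(v)\,g(v)\le\gamma\Phi$ *for every $v\ne t$.*

*Proof.* Part 1 is the argument of [13]. Apply Cauchy–Schwarz with $\sum_{u\to t}d_{\rm out}(u)\le m$, and then use $\phi_1(t)\le\Phi$.

For part 2, conditioning on the first step from $v$ gives $d_{\rm out}(v)g(v)=\beta\sum_{v\to w}g(w)$. The nodes $w$ are distinct, so the right side is at most $\Phi$. ∎

### 2.3 Computational Model

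We use the arc-centric model, as in [11, 12, 14]. In unit time, an algorithm can obtain a node's in-degree or out-degree, or its $i$-th in-neighbor or out-neighbor. It can also call JUMP, which returns a uniformly random node. Only $t$ and previously returned nodes can be queried. Running times are on a RAM with constant-time dictionaries.

The algorithm knows $n,m,\gamma$. It must return a $(1\pm c)$-approximation of $\pi(t)$ with probability at least $1-p_f$. We treat $\alpha$, $c\le1/2$ and $p_f\le1/3$ as constants. Hidden factors depend on $\gamma$ or $\Delta$ only when these are declared fixed.

## 3 Related Work

| Graph class | Previous bounds | This paper |
|---|---|---|
| Undirected or Eulerian | $\Theta(\sqrt m)$ [2, 8, 12] | |
| $\gamma$-balanced, $\gamma$ fixed | $O(n^{1/2}m^{1/4})$, $\Omega(\sqrt m)$ | $\Theta(T)$ |
| $\gamma$-balanced, $\gamma\ge n^{\Omega(1)}$ | $O(n^{1/2}m^{1/4})$, $\Omega(\sqrt m+\min\{\sqrt{\gamma n},n^{1/2}m^{1/4}\})$ [11] | $\Theta(R)$ |
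| In-degree at most a fixed $\Delta>1/\beta$ | $\tilde O(n^\eta)$, $\Omega(n^\eta)$ [11] | $\Theta((n\log n)^\eta)$ |
| Directed | $\Theta(n^{1/2}m^{1/4})$ [14] | |

One line of work samples walks, either from random sources [5] or from the target [12]. Kwok, Wei and Yang [8] extend BackMC to Eulerian graphs, as an application of sampling for row diagonally dominant systems. The condition $\beta\gamma\le1$ makes the degree-scaled PageRank system row diagonally dominant. The first case of (1) is therefore a small extension of [8, 12], and our contribution starts at the threshold.

A second line combines backward push [1] with forward walks [4, 9, 14]. Thorup and Wang [10] prove that this combination is instance-optimal up to polylogarithmic factors on a broad class of graphs. They compare it with algorithms that must be correct on all directed graphs, whereas we exploit a promise on the input.

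The closest work is by Thorup, Wang, Wei and Yang [11], who bound the maximum in-degree. They identify the growth rate $\beta\Delta$ and extend forward walks by a fixed number of steps. We borrow both ideas. Bounded imbalance is a much weaker assumption, since it permits nodes of degree $\Theta(n)$. To our knowledge, the complexity under this assumption has not been determined before.

Our other borrowed tools are weighted walks with random killing [6], geometric search for an unknown mean [7], and lower bounds that hide a tree behind one edge [11, 14].

## 4 Algorithm

**Theorem 1.** *The score $\pi(t)$ can be estimated in expected time*

- *(a) $O(T)$ on $\gamma$-balanced graphs, for every fixed real $\gamma\ge1$;*
- *(b) $O(R)$ on $\gamma$-balanced graphs, uniformly for $1\le\gamma\le n$;*
- *(c) $O((n\log n)^\eta)$ on graphs with in-degrees at most a fixed $\Delta>1/\beta$.*

Our algorithm, SplitMC, first expresses $\Phi$ through the values $\phi(v)$ of nodes near $t$. It then splits each $\phi(v)$ by walk length. Short walks are sampled backward, since their weights have had little time to grow. Long walks are sampled forward, since they are heavily discounted. Each node gets its own splitting length.

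> **Algorithm 1: BackWalk$(v,k)$**, for $d_{\rm in}(v)\ge1$.
>
> Let $Y_1$ be a uniformly random in-neighbor of $v$. For $j=1,\dots,k-1$:
>
> 1. Add $\beta(\beta\gamma)^{j-1}/d_{\rm out}(Y_j)$ to the score.
> 2. With probability $d_{\rm in}(Y_j)/(\gamma\, d_{\rm out}(Y_j))$, let $Y_{j+1}$ be a uniformly random in-neighbor of $Y_j$. Otherwise stop.
>
> Return the score.

SplitMC takes an integer $K\ge0$ and reals $a\ge\max\{1,a_K\}$ and $N\ge0$. Let $\varepsilon=\alpha c^2/100$.

> **Algorithm 2: SplitMC$(t,K,a,N)$**
>
> 1. *Forward walks.* Set $F_k=\lceil N\beta^{k/2}/(\alpha\varepsilon)\rceil$ for $0\le k<K$, and $F_K=\lceil n\beta^K/(\alpha\varepsilon a)\rceil$. For each $k$, sample $F_k$ walks. Each starts with a JUMP, takes $k$ steps, and then stops with probability $\alpha$ before each further step. It adds $\tau_k=n\beta^k/(\alpha F_k)$ to $f_k(v)$, initially zero, where $v$ is its endpoint.
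>
> 2. For the guesses $z=n/\alpha,\ n/(2\alpha),\ n/(4\alpha),\dots$:
>
>    a. *Push.* Start with $p=0$, $r=\mathbf e_t$ and $\sigma=0$. While some $v$ has $r(v)>z/a$, take the next such $v$ from a queue. Set $\rho=r(v)$, reset $r(v)$ to $0$, and add $\rho$ to $p(v)$. For each $u\to v$, add $\beta\rho/d_{\rm out}(u)$ to $r(u)$ if $u\ne t$, and to $\sigma$ if $u=t$.
>
>    b. *Split.* For each $v$ with $r(v)>0$, let $k(v)$ be the least $k\in\{0,\dots,K-1\}$ with $r(v)\,n\beta^{k/2}\le zN$. If there is none, let $k(v)=K$.
>
>    c. *Backward walks.* For each such $v$ with $k(v)\ge1$, let $\nu_v=r(v)d_{\rm in}(v)a/(\varepsilon z)$. Run BackWalk$(v,k(v))$ independently $\lfloor\nu_v\rfloor$ times, and once more with probability $\nu_v-\lfloor\nu_v\rfloor$. Let $S_z$ be the total score over all $v$.
>
>    d. *Combine.* Compute
>    $$X_z=\frac1{1-\sigma}\Big[\sum_vp(v)+\sum_{v:\,r(v)>0}r(v)\big(\mathbf 1[k(v)\ge1]+f_{k(v)}(v)\big)+\frac{\varepsilon z}{a}S_z\Big].$$
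>    If $X_z\ge z$, return $\alpha X_z/n$.

Mass that returns to $t$ is collected in $\sigma$. Thus $t$ is pushed once if $z<a$, and nothing is pushed if $z\ge a$.

### 4.1 Analysis

We begin with the backward walks. Define
$$\Lambda(v)=\sum_{j\ge1}\gamma^{1-j}\sum_ud_{\rm out}(u)P^j(u,v).$$

**Lemma 2.** *The score of BackWalk$(v,k)$ lies in $[0,a_k]$ and has mean $\sum_{1\le j<k}\phi_j(v)/d_{\rm in}(v)$. The walk takes $O(k)$ time, and $O(\Lambda(v)/d_{\rm in}(v))$ expected time. If $\beta\gamma\ge1$, then:*

1. $\Lambda(t)=O(\sqrt{m\Phi})$.
2. $\Lambda(v)\le\gamma\phi(v)$ *for all $v$, provided that all in-degrees are at most $\gamma$.*

*Proof.* The range of the score is immediate. From a node $w$, the walk moves to each in-neighbor with probability $1/(\gamma d_{\rm out}(w))$. Induction on $j\le k$ therefore gives
$$\Pr[Y_j=u]=\frac{\gamma^{1-j}\,d_{\rm out}(u)\,P^j(u,v)}{d_{\rm in}(v)}.$$
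Multiplying by the increment $\beta^j\gamma^{j-1}/d_{\rm out}(u)$ and summing gives the mean. Summing the probabilities themselves bounds the expected time.

For part 1, use the norm $\|y\|^2=\sum_ud_{\rm out}(u)y(u)^2$. By Jensen's inequality,
$$\|Py\|^2\le\sum_u\sum_{u\to w}y(w)^2=\sum_wd_{\rm in}(w)y(w)^2\le\gamma\|y\|^2.$$
Lemma 1 gives $\|P\mathbf e_t\|^2\le\Phi/\beta$. By Cauchy–Schwarz,
$$\sum_ud_{\rm out}(u)P^j(u,t)\le\sqrt m\,\|P^j\mathbf e_t\|\le\gamma^{(j-1)/2}\sqrt{m\Phi/\beta}.$$
Since $\gamma^{-1}\le\beta$, we obtain $\Lambda(t)\le\sqrt{m\Phi/\beta}\,/(1-\sqrt\beta)$.

For part 2, note that
$$\sum_ud_{\rm out}(u)P^j(u,v)=\sum_wd_{\rm in}(w)P^{j-1}(w,v)\le\gamma\sum_wP^{j-1}(w,v),$$
and use $\gamma^{1-j}\le\beta^{j-1}$. ∎

We regard $X_z$ as defined for every guess, whether or not the algorithm reaches it.

**Lemma 3.** *For every guess, $\mathbb E X_z=\Phi$ and $\operatorname{Var}X_z\le\varepsilon z\Phi/\alpha$. With probability at least $9/10$, SplitMC stops at a guess $z>\Phi/4$ and returns a $(1\pm c)$-approximation.*

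*Proof.* By (4), every push preserves the identity
$$(1-\sigma)g(u)=p(u)+\sum_vr(v)g(u,v)\qquad(u\in V).$$
Using $g(u,u)\ge1$, and separately summing over $u$, we get
$$p(u)+r(u)\le g(u),\qquad(1-\sigma)\Phi=\sum_vp(v)+\sum_vr(v)\phi(v).\tag{5}$$
Each push adds more than $z/a$ to $\sum_vp(v)\le\Phi$, so there are at most $a\Phi/z$ pushes. Also $1-\sigma\ge\alpha$, because either $\sigma=0$, or $p(t)=1$ and $g(t)\le1/\alpha$.

A forward walk in group $k$ ends at $v$ with probability $\frac{\alpha}{n\beta^k}\sum_{j\ge k}\phi_j(v)$. Hence $\mathbb Ef_k(v)=\sum_{j\ge k}\phi_j(v)$ whenever $F_k>0$, which holds for every group that is used. The indicator in $X_z$ supplies $\phi_0(v)$ when $k(v)\ge1$. By Lemma 2, the backward walks supply $\phi_j(v)$ for $1\le j<k(v)$ in expectation. Equation (5) now gives $\mathbb EX_z=\Phi$.

The bracket in $X_z$ is a nonnegative constant plus independent nonnegative terms, one for each forward walk and each potential backward walk. Every such term is at most $\varepsilon z$:

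- A backward walk contributes at most $\varepsilon z\,a_K/a\le\varepsilon z$.
- A walk in group $k<K$ contributes only if it ends at a node $v$ with $k(v)=k$. In that case $r(v)\tau_k\le\varepsilon\, r(v)\,n\beta^{k/2}/N\le\varepsilon z$.
- A walk in group $K$ contributes at most $(z/a)\tau_K\le\varepsilon z$.

The bracket therefore has variance at most $\varepsilon z(1-\sigma)\Phi$. Dividing by $(1-\sigma)^2$ gives the variance bound.

For $z\ge2\Phi$, Chebyshev's inequality gives $\Pr[X_z\ge z]\le4\varepsilon\Phi/(\alpha z)$. These probabilities sum to at most $4\varepsilon/\alpha$. At most three guesses lie in $(\Phi/4,2\Phi)$, and each has relative error above $c$ with probability at most $2\varepsilon/(\alpha c^2)$.

By a union bound, none of these events occurs with probability at least $9/10$. The guess in $(\Phi/4,\Phi/2]$ then satisfies $X_z\ge z$, so the algorithm stops there or at an earlier accurate guess. ∎

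**Lemma 4.** *Let $K=O(\log n)$. Step 1 and all guesses $z>\Phi/4$ together take expected time*
$$O\big((K+1)\,n\beta^K/a+\log^2n+W\big),$$
*where:*

1. $W=\sqrt{ma}+\gamma a^2$ *if $K=0$.*
2. $W=\sqrt{ma}+a^2$ *if $\gamma\ge1/\beta$ is fixed and $N=\sqrt{ma}$.*
3. $W=a$ *if $\gamma\ge1/\beta$ is fixed, all in-degrees are at most $\gamma$, and $N=0$.*

*Proof.* Step 1 costs $O(\sum_k(k+1)F_k)$. This is $O((K+1)n\beta^K/a+\log^2n)$, plus $O(N)$ if $K\ge1$.

There are $O(\log n)$ guesses, each with overhead $O(K+1)$. Over the guesses $z>\Phi/4$, both $\sum_z\Phi/z$ and $\sum_z(\Phi/z)^2$ are $O(1)$. Scanning the supports of $p$ and $r$ is charged to the pushes that created them.

*Pushing $t$.* This costs $O(\sqrt{m\Phi})$ by Lemma 1, and happens only when $\Phi/4<z<a$. If there are such guesses, their total cost is $O(\sqrt{m\Phi}\log(8a/\Phi))=O(\sqrt{ma})$.

*Other pushes.* At most $a\Phi/z$ distinct nodes are pushed. By (5), node $v$ is pushed at most $g(v)a/z$ times. By Lemma 1, its pushes scan at most $\gamma a\Phi/z$ edges in total. The cost per guess is thus $O(\gamma(a\Phi/z)^2)$, which sums to $O(\gamma a^2)$. When $K=0$ there are no backward walks, so part 1 follows.

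*Backward walks with $z\ge a$.* Here $r=\mathbf e_t$, so the expected cost is $O(a\Lambda(t)/z)$. By Lemma 2, the total is
$$O\left(\frac{a\sqrt{m\Phi}}{\max\{a,\Phi\}}\right)=O(\sqrt{ma}).$$

*Splitting and backward walks with $z<a$.* Here $r(t)=0$, so (5) and Lemma 1 give $\nu_v\le\gamma a\Phi/(\varepsilon z)$ for every $v$. If $k(v)>k$, then $r(v)>zN\beta^{-k/2}/n$. Since $\sum_vr(v)\le\Phi$,
$$\sum_vk(v)=\sum_{k<K}\big|\{v:k(v)>k\}\big|\le\frac{n\Phi}{zN}\sum_{k\ge0}\beta^{k/2}=O\Big(\frac{n\Phi}{zN}\Big).$$
The expected cost per guess is $O(\sum_vk(v)(1+\nu_v))$. Over all guesses it sums to $O(\gamma an/N)$. As $n\le m$ and $N=\sqrt{ma}$, part 2 follows.

For part 3, each of the at most $a\Phi/z$ pushes takes constant time. Since $N=0$, every $k(v)$ equals $K$. By Lemma 2 and (5), the backward walks have expected cost
$$O\Big(\frac az\sum_vr(v)\Lambda(v)\Big)=O\Big(\frac az\sum_vr(v)\phi(v)\Big)=O\Big(\frac{a\Phi}z\Big).$$
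Summing over the guesses gives $O(a)$. ∎

*Proof of Theorem 1.* We abort SplitMC after ten times the bound in Lemma 4. By Lemma 3 and Markov's inequality, it succeeds with probability at least $4/5$. The median of $O(\log(1/p_f))$ runs fails with probability at most $p_f$. It remains to choose the parameters.

**(a), $\beta\gamma>1$.** Let $K$ be the least positive integer with $(\beta\gamma^3)^{K/2}\ge x\ell$. Take $a=a_K$ and $N=\sqrt{ma}$. Then $K\asymp\ell$ and $a\asymp(\beta\gamma)^K\asymp(x\ell)^{2\theta}$. Consequently
$$\frac{nK\beta^K}{a}\asymp\frac{nK}{\gamma^K}\asymp\sqrt m\,(\beta\gamma)^{K/2}\asymp\sqrt{ma}\asymp T.$$
Since $\theta<1/3$, we have $a=O(x^{2/3})$. Together with $x\le\sqrt m$, this gives $a^2=O(\sqrt{ma})$. Lemma 4(2) applies.

**(a), $\beta\gamma=1$.** Let $K$ be the least positive integer with $\gamma^K\ge x$. Take $a=a_K=K\asymp\ell$ and $N=\sqrt{ma}$. Then $nK\beta^K/a\le\sqrt m$, so Lemma 4(2) gives $O(\sqrt{m\ell})$.

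**(a), $\beta\gamma<1$.** Backward walks alone suffice. Assume $d_{\rm in}(t)\ge1$, since otherwise $\Phi=1$. The graph is also $(1/\beta)$-balanced, so we may run BackWalk$(t,\infty)$ with $1/\beta$ in place of $\gamma$.

Each increment $s_j$ is then at most $1$, and the walk continues with probability at most $\beta\gamma$. Put $C=1/(1-\beta\gamma)$. Given the history up to any step, the expected remaining length and score are at most $C$. The score $S$ satisfies $S^2\le2\sum_js_j\sum_{i\ge j}s_i$, so $\mathbb ES^2\le2C\,\mathbb ES$.

Thus $1+d_{\rm in}(t)S$ has mean $\Phi$ and variance at most $2Cd_{\rm in}(t)\Phi$. Lemma 1 and $\Phi\ge1$ give $d_{\rm in}(t)/\Phi=O(\sqrt m)$. Averaging $O(\sqrt m)$ walks therefore suffices.

**(b).** Take $K=0$ and $a=\min\{(n^2/m)^{1/3},(n/\gamma)^{1/3}\}\ge1$. Lemma 4(1) gives $O((nm+\gamma n^2)^{1/3})$. If $n^{1/2}m^{1/4}$ is smaller, use the algorithm of [14, Theorem 1.4], which has that expected cost on every directed graph.

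**(c).** The graph is $\Delta$-balanced, so take $\gamma=\Delta$. Let $K$ be the least integer with $(\beta\Delta^2)^K\ge n\log n$, and take $a=a_K$ and $N=0$. Then
$$nK\beta^K/a\asymp nK/\Delta^K\asymp a\asymp(n\log n)^\eta,$$
and Lemma 4(3) finishes the proof. ∎

### 4.2 Comparison with Previous Methods

For $K=0$, SplitMC is essentially the bidirectional estimator of [9, 14]. The improved bound in that case comes from Lemma 1(2) and from pushing $t$ only once.

The algorithm of [11] extends all forward walks by the same length. It uses them to identify nodes of high PageRank and then runs a randomized push on the other nodes. SplitMC needs no such classification, and hence no union bound over nodes. Its node-dependent lengths handle nodes of large degree, which have small residues by Lemma 1(2). The factor $K$ in its forward cost comes from the length of the walks. The next section shows that this factor is unavoidable when $\beta\gamma>1$ is fixed.

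## 5 Lower Bounds

**Theorem 2.** *Let $n$ be sufficiently large and $n\le m\le n^2$. Every correct algorithm needs, in expectation on some instance,*

- *(a) $\Omega(T)$ queries on $\gamma$-balanced graphs, for every fixed rational $\gamma\ge1$;*
- *(b) $\Omega(\kappa R)$ queries on $\gamma$-balanced graphs, where $\kappa=\beta^{\lceil\log_\gamma n\rceil}$, uniformly for integers $2\le\gamma\le n$;*
- *(c) $\Omega((n\log n)^\eta)$ queries on graphs with in-degrees at most a fixed integer $\Delta>1/\beta$, even if all out-degrees equal $1$.*

*The instances have $\Theta(n)$ nodes and, in (a) and (b), $\Theta(m)$ edges. When $\beta\gamma<1$ in (a), we take $c$ to be a sufficiently small constant.*

In (b), $\kappa=\Omega(1)$ when $\gamma\ge n^{\Omega(1)}$, and $\kappa=n^{-o(1)}$ whenever $\gamma\to\infty$.

We first describe the idea. Each instance has a *core* containing $t$ and many copies of a *funnel*, which collects PageRank into one edge. Connecting one funnel to the core multiplies $\pi(t)$ by at least four. To notice this, an algorithm must either find the altered edge in the core or find the right funnel. A JUMP usually lands far from a funnel's outlet, so examining a funnel costs a long walk.

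Formally, the core has $D$ marked edges and the funnel $H$ has one marked edge $(y,y')$. Let $G_0$ be the disjoint union of the core and $M$ copies of $H$. Given the marked edge $(y_i,y_i')$ of copy $i$ and a marked core edge $(w_j,w_j')$, form $G_{ij}$ by replacing them with $(y_i,w_j')$ and $(w_j,y_i')$. The new edges take the same positions in the adjacency lists. This swap preserves all degrees and creates no parallel edges.

**Lemma 5.** *Suppose that $\phi_{G_{ij}}(t)\ge4\phi_{G_0}(t)$ for all $i,j$. Suppose also that, for an integer $L\ge1$, an $O(1/L)$ fraction of the nodes of $H$ lie at distance less than $L$ from $\{y,y'\}$, ignoring directions. Then an algorithm that is correct on all these graphs makes $\Omega(\min\{D,ML\})$ expected queries on $G_0$.*

*Proof.* Let $Q$ be the expected number of queries on $G_0$. Call $j$ *touched* if a query reads the marked edge $(w_j,w_j')$ from either end. Call $i$ *touched* if the oracle returns $y_i$ or $y_i'$. In expectation, at most $Q$ indices $j$ are touched.

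The algorithm can enter a funnel only by a JUMP. To touch $i$, it must either jump to within distance less than $L$ of $\{y_i,y_i'\}$, or make at least $L$ neighbor queries inside copy $i$. Each JUMP is of the former kind with probability $O(1/L)$. In expectation, $O(Q/L)$ indices $i$ are therefore touched.

By averaging, there is a pair $(i,j)$ such that $i$ or $j$ is touched with probability $O(Q/D+Q/(ML))$. Run the algorithm on $G_0$ and $G_{ij}$ with the same randomness. If neither index is touched, the two runs coincide. The sets of correct answers are disjoint, so the runs must differ with probability at least $1/3$. ∎

In all our funnels, no walk ending at $y$ uses the marked edge. Hence the swap does not decrease $\phi(y)$.

We use the following core twice. For an integer $1\le\mu\le m$, put $d=\lceil\sqrt{m/\mu}\rceil$. **Core $A(\mu)$** is the complete bipartite graph with sides of sizes $d$ and $\mu d$, with all edges in both directions. The target lies on the side of size $d$, and its $D=\mu d\asymp\sqrt{m\mu}$ in-edges are marked. This core is $1$-balanced and has $\Theta(m)$ edges.

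If $w$ is a node on the other side, then $\phi(t)=1+\beta\mu\phi(w)$ and $\phi(w)=1+\beta\phi(t)/\mu$. Hence
$$\phi_{G_0}(t)=\frac{1+\beta\mu}{1-\beta^2}\le\frac\mu\alpha,\qquad \phi_{G_{ij}}(t)\ge\frac{\beta\,\phi_H(y)}{d_{\rm out}(y)}.\tag{6}$$

*Proof of Theorem 2.*

**(a).** Undirected graphs with $\Theta(n)$ nodes and $\Theta(m)$ edges require $\Omega(\sqrt m)$ queries, even with JUMP [2, 12]. They are $1$-balanced, so this settles the case $\beta\gamma<1$.

Assume now that $\beta\gamma\ge1$, and let $q$ be the denominator of $\gamma$. Then $\gamma q$ is an integer and $\gamma\ge1+1/q$. Take $K$ from the proof of Theorem 1(a), increased by the constant $\lceil8q/(\alpha\beta)\rceil$, and let $a=a_K\ge K$. The estimates in that proof give
$$\sqrt{ma}\asymp T=O(n),\qquad nK/\gamma^K=\Omega(T),\qquad\gamma^K=O(n),\qquad a=O(x^{2/3}).$$

The funnel has layers $V_0,\dots,V_K$ of sizes $n_0=2q$ and $n_{k+1}=\lfloor\gamma n_k\rfloor$. We have
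$$n_{k+1}-\tfrac1{\gamma-1}\ge\gamma\big(n_k-\tfrac1{\gamma-1}\big)\qquad\text{and}\qquad\tfrac1{\gamma-1}\le q,$$
so $q\gamma^k\le n_k\le2q\gamma^k$.

Give each node of $V_{k+1}$ exactly $q$ out-edges, assigning their heads cyclically through $V_k$. A node's $q$ heads are distinct, and in-degrees in $V_k$ are at most $\lceil qn_{k+1}/n_k\rceil\le\gamma q$.

Add a complete digraph $Z$, with loops, on $2q^2$ nodes. Give each node of $V_0$ exactly $q$ out-edges into $Z$. Nodes of $Z$ have out-degree $2q^2$ and in-degree at most $2q^2+2q$. The funnel is thus $\gamma$-balanced, and it has $\Theta(\gamma^K)$ nodes and edges.

A walk from $V_k$ is in $V_0$ after exactly $k$ steps, so
$$\sum_{v\in V_0}\phi_H(v)=\sum_{k=0}^K\beta^kn_k\ge qa.$$
Choose $y\in V_0$ with $\phi_H(y)\ge a/2$, and mark one of its out-edges.

Let $L=\lceil K/2\rceil$. The nodes at distance less than $L$ from the marked edge lie in $Z\cup V_0\cup\dots\cup V_{L-1}$. They form an $O(\gamma^{-K/2})=O(1/L)$ fraction of the funnel.

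Use $M=\lceil n/\gamma^K\rceil$ copies and the core $A(\mu)$ with $\mu=\lfloor\alpha\beta a/(8q)\rfloor\ge1$. The graph has $\Theta(n)$ nodes and $\Theta(m)$ edges. By (6),
$$\phi_{G_{ij}}(t)\ge\frac{\beta a}{2q}\ge\frac{4\mu}{\alpha}\ge4\phi_{G_0}(t).$$
Lemma 5 gives $\Omega(\min\{\sqrt{ma},\,nK/\gamma^K\})=\Omega(T)$.

**(b).** For an integer $\mu\ge1$ to be chosen, put $h=\lceil4\mu/(\alpha\beta^2\kappa)\rceil$. For two choices of $\mu$ and of the core, we prove the lower bound $\Omega(\kappa n/\mu)$. This bound is trivial if $h>n$, so assume $h\le n$.

The funnel is an $h$-node tree directed toward its root $y$, with in-degrees at most $\gamma$ and depth at most $\lceil\log_\gamma n\rceil$. The marked edge leads from $y$ to a new node $y'$ with a loop. The funnel is $\gamma$-balanced, and
$$\phi_H(y)\ge\kappa h\ge\frac{4\mu}{\alpha\beta^2}.$$
We use $M=\lceil n/h\rceil=\Omega(\kappa n/\mu)$ copies and $L=1$.

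*First choice.* Take $\mu=\lceil(n^2/m)^{1/3}\rceil$ and the core $A(\mu)$. Then $D\asymp n/\mu\asymp(nm)^{1/3}=O(n)$. Equation (6) and Lemma 5 give $\Omega(\kappa(nm)^{1/3})$.

*Second choice.* Take
$$\mu=\big\lceil\max\{(n/\gamma)^{1/3},\,n^{1/2}m^{-1/4}\}\big\rceil,\qquad s=\min\{\gamma\mu,\lceil\sqrt m\rceil\},\qquad b=\lceil s/\gamma\rceil.$$
Then $b\le\mu=O(\sqrt m)$. The core has four groups $U_1,U_2,U_3,U_4$ of sizes $s,\mu,b,\mu$, with $t\in U_3$. It contains all edges from each group to the next. In addition, $U_1$ and $U_4$ are complete digraphs with loops. The pairs of in-degree and out-degree in the four groups are
$$(s,\,s+\mu),\qquad(s,\,b),\qquad(\mu,\,\mu),\qquad(\mu+b,\,\mu),$$
so the core is $\gamma$-balanced. Add a separate complete digraph on $\lceil\sqrt m\rceil$ nodes, so that the number of edges is $\Theta(m)$.

Mark all edges from $U_1$ to $U_2$. There are $D=s\mu\ge n/\mu$ of them. In $G_0$, the nodes of $U_1\cup U_2$ have a common value $\phi\le1/\alpha$. Therefore
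$$\phi_{G_0}(t)\le1+\frac{\beta\mu}{\alpha b}\le\frac\mu{\alpha b},\qquad\phi_{G_{ij}}(t)\ge\frac{\beta^2\phi_H(y)}b\ge\frac{4\mu}{\alpha b}.$$
Lemma 5 gives $\Omega(\kappa n/\mu)=\Omega(\kappa\min\{(\gamma n^2)^{1/3},n^{1/2}m^{1/4}\})$.

Since $(nm)^{1/3}\le n^{1/2}m^{1/4}$, the larger of the two lower bounds is $\Omega(\kappa R)$.

**(c).** Take $K$ from the proof of Theorem 1(c). Since $\beta\Delta>1$, we have $\Delta^K=o(n)$.

The funnel is a complete $\Delta$-ary tree of depth $K$, directed toward its root $y$. Its marked edge leads from $y$ to a node $y'$ with a loop. The distance condition of Lemma 5 holds with $L=\lceil K/2\rceil$, as in (a). Use $M=\lceil n/\Delta^K\rceil$ copies.

The core is a tree of the same form, with depth $J$ and root $t$. Its marked edges are the $D=\Delta^J$ edges leaving its leaves. With $C=\beta\Delta/(\beta\Delta-1)$,
$$\phi_{G_0}(t)=\sum_{k=0}^J(\beta\Delta)^k\le C(\beta\Delta)^J,\qquad\phi_{G_{ij}}(t)\ge\beta^J(\beta\Delta)^K.$$
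Let $J$ be the largest integer with $4C\Delta^J\le(\beta\Delta)^K$. The factor-four gap then holds, and $D\asymp(\beta\Delta)^K$. Lemma 5 gives
$$\Omega\big(\min\{(\beta\Delta)^K,\ nK/\Delta^K\}\big)=\Omega\big((n\log n)^\eta\big).\qquad∎$$

## 6 Conclusion

For fixed imbalance $\gamma$, the undirected bound for local PageRank estimation holds at all densities exactly when $(1-\alpha)\gamma<1$. At and above this threshold, splitting walks by length is optimal up to a constant factor for every fixed rational $\gamma$.

Two questions remain. When $\gamma$ is unbounded but subpolynomial, our bounds differ by a factor $n^{o(1)}$. Also, BackMC gains a factor equal to the minimum degree, and we have not determined how much of that gain survives above the threshold. Our results are theoretical, and we have not evaluated SplitMC experimentally.
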